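\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sys}{\ensuremath{{\rm(TRISH)}_\psi}}
\DeclareMathOperator{\argmin}{argmin}

\title{Inertial dynamics with Tikhonov regularization and geometric damping:\\
only linear functions of the Hessian preserve acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inertial gradient dynamics with Tikhonov parameter $t^{-r}$, viscous damping $\delta t^{-r/2}$ and Hessian-driven damping minimize a convex function $f$ at the rate $t^{-r}$ for $r<2$, and select its minimum norm minimizer. In linear mechanics the damping operator may also be a fractional power of the stiffness, and the square root gives critical damping. We ask which dampings $\psi(\nabla^2f(x))\dot x$, with $\psi\ge0$ continuous and $\psi(0)=0$, preserve these convergence properties. In the accelerated range $1<r<2$, we prove that each property holds for all convex $\mathcal C^2$ functions if and only if $\psi$ is linear. For any other $\psi$ and any $\eta>0$, we construct a convex function on $\R^3$ with Lipschitz gradient, and a trajectory whose values decay more slowly than $t^{-1-\eta}$ and whose limit is not the minimum norm minimizer. For the powers $\lambda^\theta$, $\theta\ne1$, the example is planar. The same obstruction applies to Nesterov's equation. For $\theta\ge\frac12$, bounded trajectories recover both properties in dimension one, and also when $f$ has sufficiently many derivatives.
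\end{abstract}

\noindent\textbf{Keywords} Accelerated gradient methods; convex optimization; Hessian-driven damping; structural damping; relaxation; Tikhonov approximation.

\smallskip
\noindent\textbf{Mathematics Subject Classification} 34D05, 37N40, 65K10, 90C25.

\section{Introduction}

Let $\cH$ be a real Hilbert space, with scalar product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. In connection with the convex problem $\min\{f(x):x\in\cH\}$, we study the behavior as $t\to+\infty$ of the system
\[
\sys\qquad \ddot x(t)+\gamma(t)\dot x(t)+\psi\big(\nabla^2f(x(t))\big)\dot x(t)+\nabla f(x(t))+\varepsilon(t)x(t)=0 .
\]
The scalar function $\psi$ acts on the Hessian by functional calculus. Unless otherwise stated,
\[
\varepsilon(t)=t^{-r},\qquad \gamma(t)=\delta\sqrt{\varepsilon(t)},\qquad 0<r<2,\quad\delta>0 .
\]
A trajectory is a $\mathcal C^2$ solution on an interval $[t_0,+\infty[$ with $t_0>0$. Our standing assumptions are
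\[
(\mathcal A)\ \begin{cases}
f:\cH\to\R\text{ is a convex $\mathcal C^2$ function whose gradient is Lipschitz on bounded sets};\\
\argmin f\text{ is nonempty, and $x^*$ is its element of minimum norm};\\
\psi:\R^+\to\R^+\text{ is continuous and }\psi(0)=0 .
\end{cases}
\]
The condition $\psi(0)=0$ says that the geometric damping vanishes where there is no curvature. We call $\psi$ \emph{linear} if $\psi(\lambda)=\beta\lambda$ for some $\beta\ge0$.

For linear $\psi$ we obtain the system (TRISH) of Attouch, Balhag, Chbani and Riahi \cite{ABCR2}. These authors present their damping as the case $\theta=1$ of the strong damping $A^\theta\dot x$ of linear mechanics, which reduces oscillations for all $\theta\ge\frac12$. This raises the question of whether the exponent $1$ matters. More generally, we determine the functions $\psi$ which guarantee

\smallskip
$\bullet$ fast convergence of the values;

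$\bullet$ convergence of the trajectories to $x^*$.

\subsection{The role of the Tikhonov term}

The function $f+\frac{\varepsilon(t)}2\|\cdot\|^2$ is $\varepsilon(t)$-strongly convex, which suggests a friction of order $\sqrt{\varepsilon(t)}$. This tuning was introduced for $\psi=0$ by Attouch and L\'aszl\'o \cite{AL}. It yields $f(x(t))-\min f=\cO(t^{-r})$ and $x(t)\to x^*$, see \cite{ABCR1}. L\'aszl\'o \cite{Laszlo} decoupled the two coefficients. Recently, Li, He and Xiao \cite{LHX} obtained the rate $o(t^{-r})$, and reached the endpoint $r=2$ for $\delta>3$. The accelerated range is $r>1$, since the continuous steepest descent already has the rate $1/t$.

\subsection{The role of the function $\psi$}

Hessian-driven damping goes back to \cite{AABR}. It was combined with Nesterov's equation \cite{SBC} in \cite{APR}, and with Tikhonov regularization in \cite{BCL,ABCR2}. In these works $\psi$ is linear. There are good reasons to consider other choices.

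\smallskip
$\bullet$ The equation $\ddot x+\beta A^\theta\dot x+Ax=0$ models structural damping, see Chen and Russell \cite{CR}. Its semigroup is analytic for $\frac12\le\theta\le1$, see Chen and Triggiani \cite{CT}.

\smallskip
$\bullet$ For quadratic $f$, the friction $2\sqrt{\nabla^2f}$ damps every mode critically. Tao, Owhadi and Marsden \cite{TOM} proposed it for Langevin dynamics with general potentials. Lim and Tao \cite{LT} proved that it accelerates these dynamics for strongly convex potentials, provided that the derivative of $\sqrt{\nabla^2f}$ is small enough. This is the closest result we know for a nonlinear $\psi$ and a nonquadratic $f$.

\smallskip
$\bullet$ To avoid overdamping the stiff modes, one may wish to saturate the Hessian, by taking $\psi(\lambda)=\beta\min(\lambda,1)$ or $\psi(\lambda)=\beta\lambda/(1+\lambda)$.

\subsection{A model result}

None of these variants retains the guarantees of (TRISH). The following statement is proved in section \ref{sec:cases}.

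\begin{theorem}\label{thm:model}
Let $\dim\cH\ge3$, $\delta>0$, $1<r<2$, and let $\psi$ be as in $(\mathcal A)$. The following properties of \sys\ are equivalent, where $f$ ranges over the functions satisfying $(\mathcal A)$.
\begin{itemize}
\item[(i)] $\psi$ is linear.
\item[(ii)] For every $f$, every trajectory converges strongly to $x^*$.
\item[(iii)] For every $f$, every trajectory satisfies $f(x(t))-\min f=\cO(t^{-r})$.
\item[(iv)] There is $\eta>0$ such that, for every $f$, every trajectory satisfies $f(x(t))-\min f=\cO(t^{-1-\eta})$.
\end{itemize}
\end{theorem}

Note that $\psi=0$ is linear. Thus an accelerated system can lose its acceleration entirely when a dissipative term is added, for instance $\beta\sqrt{\nabla^2f(x)}\,\dot x$ with $\beta>0$ arbitrarily small. Sufficiency of (i) is essentially known: see \cite{ABCR2} for $\delta>2$, and \cite{ABCR1,LHX} for $\psi=0$. We include a short proof of it. The new results are the necessity of (i), and the convergence theorem for nonlinear $\psi$.

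\subsection{Contents}

Section \ref{sec:conv} gives sufficient conditions for convergence, in terms of the behavior of $\psi$ at zero and of the regularity of $f$. Section \ref{sec:neg} contains the construction of the counterexample. Section \ref{sec:cases} applies these results to \sys, to fractional powers and to Nesterov's equation. The last section lists what remains open.

\section{Convergence results via energy estimates}\label{sec:conv}

Along a trajectory, set
\[
z=x-x^*,\quad \Delta=f(x)-\min f,\quad D=\psi(\nabla^2f(x)),\quad
W=\tfrac12\|\dot x\|^2+\Delta+\tfrac\varepsilon2\|x\|^2 .
\]
The letter $C$ denotes constants independent of time. The energy $W$ is nonincreasing, since
\begin{equation}\label{eq:energy}
\dot W\le-\gamma\|\dot x\|^2-\ip{D\dot x}{\dot x}.
\end{equation}

\subsection{Preparatory results}

The first lemma reduces convergence to a bound on the mean force that the damping exerts in the direction of $z$.

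\begin{lemma}\label{lem:virial}
Let $x$ be a bounded trajectory and $0\le\nu\le\frac12$. Suppose that, for $\tau$ large and $\tau\le T\le2\tau$,
\begin{equation}\label{eq:drag}
-\int_\tau^T\ip{D\dot x}{z}\,dt\le C\Big(W(\tau)^\nu+\tau^{1/2}W(\tau)^{\frac{1+\nu}2}\Big).
\end{equation}
Then $W(t)=\cO(t^{-\varrho})$ with $\varrho=\min(r,\frac1{1-\nu})$. If $r(1-\nu)<1$, then
\begin{equation}\label{eq:good}
x(t)\to x^*\text{ strongly},\qquad f(x(t))-\min f+\|\dot x(t)\|^2=o(t^{-r}).
\end{equation}
\end{lemma}

\begin{proof}
Let $V=\ip{\dot x}{z}+\frac\gamma2\|z\|^2$. The equation, the convexity of $f+\frac\varepsilon2\|\cdot\|^2$ and $\dot\gamma\le0$ give
\[
\dot V\le\tfrac32\|\dot x\|^2-W+\tfrac\varepsilon2\|x^*\|^2-\ip{D\dot x}{z}.
\]
We integrate on $[\tau,T]$. By \eqref{eq:energy}, $\int_\tau^T\|\dot x\|^2\le W(\tau)/\gamma(T)$. Moreover $|V|\le C(W^{1/2}+\gamma)$ and $W^{1/2}\le CW^\nu$. Since $W$ is nonincreasing, we obtain
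\begin{equation}\label{eq:window}
(T-\tau)\Big(W(T)-\tfrac12\tau^{-r}\|x^*\|^2\Big)\le C\tau R(\tau),
\end{equation}
where
\[
R(\tau)=\tau^{\frac r2-1}W(\tau)+\tau^{-1-\frac r2}+\tau^{-1}W(\tau)^\nu+\tau^{-\frac12}W(\tau)^{\frac{1+\nu}2}.
\]
Take $T=2\tau$ and apply Young's inequality to the last two terms. For large $\tau$ this gives $W(2\tau)\le\frac18W(\tau)+C\tau^{-\varrho}$. As $2^\varrho<4$, iteration shows that $t^\varrho W(t)$ is bounded.

If $r(1-\nu)<1$, then $\varrho=r$ and $R(\tau)=o(\tau^{-r})$. Take $T=(1+h)\tau$ in \eqref{eq:window}, let $\tau\to+\infty$, and then $h\downarrow0$. We get
\[
\limsup_{t\to+\infty}\Big(t^r\big(\Delta+\tfrac12\|\dot x\|^2\big)+\tfrac12\|x\|^2\Big)\le\tfrac12\|x^*\|^2 .
\]
So every weak cluster point of $x$ is a minimizer of norm at most $\|x^*\|$, and hence equals $x^*$. Weak convergence and $\limsup\|x\|\le\|x^*\|$ imply strong convergence. The last display then gives \eqref{eq:good}.
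\end{proof}

\begin{lemma}\label{lem:bounded}
If $\psi(\lambda)=\beta\lambda$ with $\beta\ge0$, every trajectory is bounded.
\end{lemma}

\begin{proof}
Put $g=\nabla f(x)$ and $p=\dot x+\beta g$, so that $\dot p=-\gamma\dot x-g-\varepsilon x$. Let $N=\Delta+\frac\varepsilon2\|x\|^2+\frac12\|p\|^2+\varepsilon$. As soon as $\beta\gamma\le\frac12$,
\begin{align*}
\dot N&\le-\gamma\ip{p}{p-\beta g}-\beta\ip{g}{g+\varepsilon x}
\le-\tfrac\gamma2\|p\|^2-\tfrac\beta2\|g\|^2+2\beta\varepsilon N,\\
\tfrac{d}{dt}\ip pz&=\ip{p}{p-\beta g}-\gamma\ip pz-(1-\beta\gamma)\ip gz-\varepsilon\ip xz
\le C\|p\|^2+\beta^2\|g\|^2-\tfrac12N+C\varepsilon .
\end{align*}
In the second line we used $\ip gz\ge\Delta$, the identity $2\ip xz=\|x\|^2+\|z\|^2-\|x^*\|^2$, and
$\gamma|\ip pz|\le\frac{\delta^2}2\|p\|^2+\frac\varepsilon2\|z\|^2$. The right-hand side of the last inequality is at most $CN$. So, for $c>0$ small, $\mathcal L=N+c\gamma\ip pz$ satisfies $\frac12N\le\mathcal L\le2N$ and
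\[
\dot{\mathcal L}\le-\tfrac c2\gamma N+C\gamma\varepsilon+C(\varepsilon+1/t)N .
\]
Since $\varepsilon+1/t=o(\gamma)$, we have $\frac d{dt}(\mathcal L/\varepsilon)\le\gamma\,(C-\frac c8\mathcal L/\varepsilon)$ for large $t$. Hence $\mathcal L/\varepsilon$ is bounded, and so is $x$.
\end{proof}

\subsection{The convergence theorem and its proof}

\begin{theorem}\label{thm:pos}
Assume $(\mathcal A)$. Every bounded trajectory of \sys\ satisfies
\begin{equation}\label{eq:slow}
f(x(t))-\min f=\cO\big(t^{-\min(r,1)}\big).
\end{equation}
Moreover, a trajectory $x$ satisfies \eqref{eq:good} in each of the following cases. In {\rm(b)} and {\rm(c)} we suppose that $x$ is bounded, and that $\psi(\lambda)=\cO(\lambda^\theta)$ as $\lambda\to0$ for some $\theta\in[0,1]$.
\begin{itemize}
\item[(a)] $\psi$ is linear.
\item[(b)] $f$ is of class $\mathcal C^k$, $k\ge2$, its $k$-th derivative is bounded on bounded sets, and $r\big(1-\theta+\frac{2\theta}k\big)<1$.
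\item[(c)] $\cH=\R$ and $r(1-\theta)<1$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we verify \eqref{eq:drag}.

(a) The trajectory is bounded by Lemma \ref{lem:bounded}. We have $\ip{D\dot x}{z}=\beta\dot B$, where $B=\ip{\nabla f(x)}{z}-\Delta\ge0$. The descent lemma on a bounded set gives $\|\nabla f(x)\|^2\le C\Delta$. Hence $B\le CW^{1/2}$, and \eqref{eq:drag} holds with $\nu=\frac12$.

(b) For fixed $t$, the function $\Gamma(\sigma)=f(x^*+\sigma z)-\min f$ satisfies $0\le\Gamma\le\Delta$ and $|\Gamma^{(k)}|\le C$ on $[0,1]$. This implies the Landau--Kolmogorov inequality
\[
\ip{\nabla^2f(x)z}{z}=\Gamma''(1)\le C\Delta^{1-2/k}.
\]
Indeed, the case $k=2$ is trivial. For $k\ge3$ and $0<h\le1$, the Taylor polynomial of degree $k-1$ of $\Gamma$ at $1$ is bounded by $\Delta+Ch^k$ on $[1-h,1]$. Equivalence of norms on polynomials gives $h^2\Gamma''(1)\le C(\Delta+h^k)$, and we optimize in $h$.

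The Hessian is bounded along $x$. H\"older's inequality for its spectral measure therefore yields
\[
\ip{Dz}{z}\le C\ip{\nabla^2f(x)z}{z}^\theta\|z\|^{2-2\theta}\le CW^\nu,\qquad \nu=\min\big(\tfrac12,\theta(1-\tfrac2k)\big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
\int_\tau^T|\ip{D\dot x}{z}|\le\Big(\int_\tau^T\ip{D\dot x}{\dot x}\Big)^{1/2}\Big(\int_\tau^T\ip{Dz}{z}\Big)^{1/2}\le C\tau^{1/2}W(\tau)^{\frac{1+\nu}2}.
\]
This estimate is always available with $\theta=0$ and $k=2$, which proves \eqref{eq:slow}.

(c) Now $\ip{D\dot x}{z}=\dot B$ with $B=\int_{x^*}^{x}\psi(f''(\xi))(\xi-x^*)\,d\xi\ge0$. Choose $\nu\in[0,\theta]$ with $\nu<\frac12$ and $r(1-\nu)<1$. By H\"older's inequality and Taylor's formula,
\[
B\le C\int_0^1(\Gamma'')^\nu d\sigma\le C\Big(\int_0^1(1-\sigma)\Gamma''d\sigma\Big)^\nu\Big(\int_0^1(1-\sigma)^{-\frac\nu{1-\nu}}d\sigma\Big)^{1-\nu}\le C\Delta^\nu .\qedhere
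\]
\end{proof}

\section{Loss of acceleration via relaxation}\label{sec:neg}

In this section $\psi$ satisfies $(\mathcal A)$ and is not linear. We allow the more general coefficients
\begin{equation}\label{eq:coef}
\gamma(t)=\delta t^{-q},\qquad\varepsilon(t)=\varepsilon_0t^{-r},\qquad \delta,\varepsilon_0\ge0,\quad q>\tfrac12,\quad r>1 .
\end{equation}
We work in $\R^n$, with canonical basis $(e_i)$, and write $\xi\otimes\xi$ for the matrix $\xi\xi^{\top}$. There are two cases.

\smallskip
$\bullet$ If $\psi$ is not linear on any interval $[0,\lambda_0]$ with $\lambda_0>0$, we take $n=2$ and $H_\infty=0$. All the terms containing $e_3$ below are then omitted.

\smallskip
$\bullet$ If $\psi(\lambda)=\beta_0\lambda$ near $0$, we pick $\Lambda>0$ with $\psi(\Lambda)\neq\beta_0\Lambda$, and take $n=3$ and $H_\infty=\Lambda\,e_3\otimes e_3$.

\smallskip
\noindent Let $E={\rm span}(e_1,e_2)$, and let $\Pi$ be the orthogonal projection onto $E$. We fix a smooth nondecreasing function $\chi$, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,+\infty[$.

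\subsection{General idea of the construction}

When $\psi$ is linear, the damping force is the time derivative of a small quantity, so it cannot exert a persistent drag. For nonlinear $\psi$, consider a point which drifts down a valley while oscillating across it. The gradient along the path determines only the vector $\nabla^2f(x)\dot x$, and the rest of the Hessian is free. We split this vector into two parts, produced by matrices that $\psi$ amplifies by different factors. The components along the valley essentially cancel in $\nabla^2f(x)\dot x$, but not in $\psi(\nabla^2f(x))\dot x$. The resulting drag balances the slope, and the oscillation is sustained.

We first write down such a motion for an explicit convex function $f_0$, and realize the required force as a convex combination of admissible forces. We then replace this combination by fast switching. This is the Filippov--Wa\.zewski relaxation argument, whose infinite horizon form is due to Ingalls, Sontag and Wang \cite{ISW}. Finally we modify $f_0$ in a thin tube around the path, so that the switching matrix becomes the Hessian of a convex function. This last step uses a logarithmic cutoff, as in the proof of Gromov's local flexibility lemma by B\"ar and Hanke \cite{BH}. All the steps are proved below. For other smooth convex counterexamples in optimization, obtained by different methods, see \cite{BP,Ryu}.

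\subsection{Preparatory results}

\subsubsection{Amplification factors}

For $p>0$, $\zeta\in\R$, $\mu\ge0$ and a unit vector $e\in E$, consider the pair
\begin{equation}\label{eq:pair}
M^\pm=H_\infty+\mu\Pi+\xi^\pm\otimes\xi^\pm,\qquad \xi^\pm=pe\pm\zeta e_3 .
\end{equation}
These matrices are conjugate under the reflection across $E$. Hence, for $v\in E$,
\begin{equation}\label{eq:avg}
\tfrac12\sum_\pm\big(M^\pm v,\ \psi(M^\pm)v\big)=\big(\Pi M^+v,\ \Pi\psi(M^+)v\big)\in E\times E .
\end{equation}

\begin{lemma}\label{lem:slopes}
There is a continuous function $b(p,\zeta)\ge0$ such that, for $\mu=0$, the vector \eqref{eq:avg} equals
\[
\big(p^2\ip ev e,\ \ b(p,\zeta)\,p^2\ip ev e\big).
\]
For each $j\ge1$, the set $I_j=\{b(p,\zeta):p>0,\ p^2+\zeta^2<1/j\}$ is an interval with nonempty interior.
\end{lemma}

\begin{proof}
For $\mu=0$, both $M^+$ and $\psi(M^+)$ vanish on $E\cap e^\perp$, because $\psi(0)=0$. This gives the formula with $b=\ip{\psi(M^+)e}{e}/p^2$, which does not depend on $e$. The set $I_j$ is an interval by connectedness. If $n=2$, then $b=\psi(p^2)/p^2$, which is not constant near $0$.

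Let $n=3$. For small $p$ we have $b(p,0)=\beta_0$. For small $p$ and small $\zeta\ne0$, the matrix $M^+$ has one eigenvalue $\Lambda'$ near $\Lambda$, with unit eigenvector $o$, and its other eigenvalues are near $0$. Thus
\[
\psi(M^+)=\beta_0M^++(\psi(\Lambda')-\beta_0\Lambda')\,o\otimes o,\qquad \psi(\Lambda')\ne\beta_0\Lambda' .
\]
We have $o\in{\rm span}(e,e_3)$, and $e_3$ is not an eigenvector since $p\zeta\ne0$. So $\ip oe\ne0$ and $b(p,\zeta)\neq\beta_0$.
\end{proof}

The intervals $I_j$ decrease, and their intersection may be empty. We therefore use a slowly varying factor. Choose $\beta_j$ in the interior of $I_j$. Then choose two elements $b_j'=b(p_j',\zeta_j')$ and $b_j''=b(p_j'',\zeta_j'')$ of $I_j$, with parameters as in the definition of $I_j$, such that $\beta_j,\beta_{j+1}\in\,]b_j',b_j''[$. Given times with $T_{j+1}\ge2T_j$, define the smooth function
\[
\beta(t)=\beta_j+(\beta_{j+1}-\beta_j)\chi(t/T_j),\qquad t\in[T_j,T_{j+1}].
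\]
We take each $T_j$ so large that, on $[T_j,T_{j+1}]$,
\begin{equation}\label{eq:gaps}
b_j'+\frac1{\log t}\le\beta(t)\le b_j''-\frac1{\log t},\qquad b_j''\le\log t,\qquad \min(p_j',p_j'')\ge\frac1{\log t}.
\end{equation}
In particular $1/\log t\le\beta\le\log t$ and $t|\dot\beta|+t^2|\ddot\beta|=\cO(\log t)$. The symbol $\tO$ will denote a bound valid up to a constant and a fixed power of $\log t$.

\subsubsection{The reference motion}

Fix $a$ and $m$ with
\begin{equation}\label{eq:a}
0<a\le\min\Big(\frac18,\ \frac{r-1}4,\ \frac{2q-1}4\Big),\qquad m=2+\frac1a .
\end{equation}
Thus $\gamma=\cO(t^{-1/2-2a})$ and $\varepsilon=\cO(t^{-1-4a})$. We use two auxiliary convex functions.

\smallskip
$\bullet$ $P\in\mathcal C^2(\R)$ is symmetric about $-\frac12$, vanishes on $[-1,0]$, and equals $s^m$ on $[0,1]$. On $]0,+\infty[$ it is smooth, with $P''$ positive and bounded.

\smallskip
$\bullet$ $G:\R^+\to\R^+$ equals $\frac m{2(m+2)}\sigma^{1+2/m}$ on $[0,2]$, is smooth on $]0,+\infty[$, and is affine on $[3,+\infty[$.

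\smallskip
\noindent For $X\in\R^n$ set
\[
f_0(X)=G(U(X))+\tfrac12\ip{H_\infty X}{X},\qquad U(X)=P(X_1-1)+X_2^2 .
\]
Since $\|\nabla U\|^2\le CU$, the gradient and the Hessian of $G\circ U$ are $\cO(U^{1/2+2/m})$ and $\cO(U^{2/m})$ as $U\to0$. So $f_0$ is a convex coercive $\mathcal C^2$ function with bounded Hessian, and $\nabla^2f_0(e_1)=H_\infty$. It attains its minimum $0$ on the segment $[0,e_1]$. On $\{X_1>1\}$ it is smooth, with positive definite Hessian.

\begin{lemma}\label{lem:ref}
There is a smooth curve $\bar x(t)\in E$, defined for large $t$, such that $\dot{\bar x}_1<0$, $\bar x(t)\to e_1$ and $f_0(\bar x(t))\sim\frac m{2(m+2)}t^{-1-4a}$, and such that the quantities
\[
v=\dot{\bar x},\qquad w=\nabla^2f_0(\bar x)v,\qquad d=-\big(\dot v+\gamma v+\nabla f_0(\bar x)+\varepsilon\bar x\big),\qquad Q=\ip wv
\]
satisfy $v,w,d\in E$, $Q>0$ and
\begin{equation}\label{eq:ref}
|\ip dv-\beta Q|\le t^{-a/2}Q,\qquad \|w\|^2+\|d\|^2\le t^{-a/2}Q .
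\end{equation}
\end{lemma}

\begin{proof}
For small $s>0$ and small $|y|$, write $\Phi(s,y)=f_0((1+s)e_1+ye_2)=G(s^m+y^2)$. Then
\[
\Phi_s=\tfrac m2s^{m-1}(s^m+y^2)^{2/m},\qquad\Phi_y=y\,(s^m+y^2)^{2/m}.
\]
Introduce the functions of $t$
\begin{gather*}
\omega=t^{-a},\qquad\phi=\frac{t^{1-a}}{1-a},\qquad u=-\dot\omega=at^{-1-a},\\
F=\frac m2t^{-1-3a},\qquad h=\frac{m(m+1)}2t^{-1-2a},\qquad A=\frac1t\sqrt{\frac{ma}\beta}.
\end{gather*}
They satisfy $\dot\phi=\omega$, $\omega^m=t^{-1-2a}$, $F=\Phi_s(\omega,0)$, $h=\Phi_{ss}(\omega,0)$ and
\begin{equation}\label{eq:balance}
2Fu=\beta\omega^4A^2 .
\end{equation}
We define $\bar x=(1+s)e_1+ye_2$ by
\[
s=\omega+\rho\sin^2\phi,\qquad y=A\cos\phi,
\]
where the correction $\rho$ is given by
\begin{equation}\label{eq:rho}
2\omega^2\rho=\beta hu+\dot u+\gamma u-\Phi_s(\omega,A)-\varepsilon(1+\omega).
\end{equation}
We have $\Phi_s(\omega,A)=F(1+A^2\omega^{-m})^{2/m}$ and $A^2\omega^{-m}=\tO(t^{-1+2a})$. The bounds on $\beta$ and \eqref{eq:a} give
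\[
2\omega^2\rho=-F+\tO(t^{-1-4a}),\qquad \rho^{(i)}=\tO(t^{-1-a-i}),\qquad A^{(i)}=\tO(t^{-1-i})\qquad(i=0,1,2).
\]
Hence $s=\omega(1+\tO(t^{-1}))$ and $y^2s^{-m}=\tO(t^{-1+2a})$. This gives the limit of $\bar x$, the equivalent of $f_0(\bar x)$, and, at the point $(s,y)$,
\begin{equation}\label{eq:hess}
\Phi_{ss}=h\big(1+\tO(t^{-1+2a})\big),\qquad\Phi_{yy}=\omega^2\big(1+\tO(t^{-1+2a})\big),\qquad\Phi_{sy}=\tO(t^{-1-a}).
\end{equation}

The quantity $Q$ is very small when $\sin\phi=0$. To keep track of this, put $\Sigma=\sin^2\phi+1/t$. Then $|\sin\phi|\le\Sigma^{1/2}$, $t^{-1/2}\le\Sigma^{1/2}$ and $|\sin2\phi|\le t^{1/2}\Sigma$. Differentiation gives
\begin{equation}\label{eq:vel}
\dot s=-u\big(1+\tO(t^{-a})\big)<0,\qquad \dot y=-A\omega\sin\phi+\tO(t^{-3/2}\Sigma^{1/2})=\tO(t^{-1-a}\Sigma^{1/2}).
\end{equation}
From \eqref{eq:hess} and \eqref{eq:vel} we get, for some $c>0$ and all large $t$,
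\begin{equation}\label{eq:Q}
Q=\omega^4A^2\sin^2\phi+hu^2+\tO(t^{-2-5a}\Sigma)\ \ge\ c\,t^{-2-4a}\Sigma/\log t .
\end{equation}

Next we compute $d$. Using \eqref{eq:rho},
\begin{align*}
-d_1={}&\beta hu-4\omega^2\rho\sin^2\phi+(\ddot\rho+\gamma\dot\rho+\varepsilon\rho)\sin^2\phi\\
&+(2\dot\rho\omega+\rho\dot\omega+\gamma\rho\omega)\sin2\phi+\big(\Phi_s(s,y)-\Phi_s(\omega,A)\big),\\
-d_2={}&(\ddot A+\gamma\dot A+\varepsilon A)\cos\phi-(2\dot A\omega+A\dot\omega+\gamma A\omega)\sin\phi+\big(\Phi_y(s,y)-\omega^2y\big).
\end{align*}
The three brackets in $d_1$ are $\tO(t^{-2-a})$, $\tO(t^{-3/2-4a})$ and $\tO(t^{-2-a}\sin^2\phi)$. For the third one, view $\Phi_s$ as a function of $(s,y^2)$. Its partial derivatives are $\cO(\omega^m)$ and $\cO(\omega)$, and the increments of the variables are $\rho\sin^2\phi$ and $-A^2\sin^2\phi$. The three brackets in $d_2$ are $\tO(t^{-2})$, $\tO(t^{-3/2})$ and $\tO(t^{-2})$. Therefore
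\[
-d_1=2F\sin^2\phi+\beta hu+\tO(t^{-1-4a}\Sigma)=\tO(t^{-1-3a}\Sigma),\qquad d_2=\tO(t^{-3/2}\Sigma^{1/2}).
\]
Since $a\le\frac18$, these estimates and \eqref{eq:vel} yield
\[
\ip dv=2Fu\sin^2\phi+\beta hu^2+\tO(t^{-2-5a}\Sigma),\qquad\|d\|^2=\tO(t^{-2-6a}\Sigma).
\]
By \eqref{eq:balance} and \eqref{eq:Q}, $\ip dv-\beta Q=\tO(t^{-a})Q$ and $\|d\|^2=\tO(t^{-2a})Q$. Finally $\|w\|^2\le\|\nabla^2\Phi\|\,Q=\cO(t^{-2a})Q$. This proves \eqref{eq:ref} for large $t$.
\end{proof}

\subsubsection{Relaxation and switching}

\begin{lemma}\label{lem:relax}
There are times $t_1<t_2<\dots\to+\infty$ and a smooth function $\mu:[t_1,+\infty[\,\to\,]0,1]$ tending to $0$ with the following property. For each $k$ there are twelve vectors $\xi_{k,i}$ in the unit ball of $\R^n$, and continuous weights $\pi_{k,i}\ge0$ on $[t_k,t_{k+1}]$ with sum $1$, such that on this interval
\[
\ip{\xi_{k,i}}{v}\ne0,\qquad\sum_i\pi_{k,i}M_{k,i}v=w,\qquad\sum_i\pi_{k,i}\psi(M_{k,i})v=d,
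\]
where $M_{k,i}(t)=H_\infty+\mu(t)\Pi+\xi_{k,i}\otimes\xi_{k,i}$. Moreover $\max_i\|\xi_{k,i}\|\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Fix a large time $t\in[T_j,T_{j+1}[$, and drop the index $j$. Set
\[
w'=2\,\frac{b''w-d}{b''-b'},\qquad w''=2\,\frac{d-b'w}{b''-b'},\qquad\text{so that}\quad(w,d)=\tfrac12(w',b'w')+\tfrac12(w'',b''w'').
\]
By \eqref{eq:gaps} and \eqref{eq:ref}, we have $\ip{w'}{v}\ge Q/\log^2t$ and $\|w'\|^2=\tO(t^{-a/2})Q$, and the same holds for $w''$. So there is $t_1$ such that, whenever $t\ge t_1$,
\[
\|w'\|^2<(p')^2\ip{w'}{v},\qquad\|w''\|^2<(p'')^2\ip{w''}{v}.
\]
The first inequality says that $w'$ lies strictly inside the circle $\{(p')^2\ip ev e:e\in E,\ \|e\|=1\}$. Hence $w'$ is interior to an inscribed triangle whose vertices are nonzero. This provides three directions $e$ with $\ip ev\neq0$, and so three pairs \eqref{eq:pair} with parameters $(p',\zeta')$. In the same way $w''$ provides three pairs with parameters $(p'',\zeta'')$.

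Let $Y_1(\tau,\mu),\dots,Y_6(\tau,\mu)\in E\times E$ be the vectors \eqref{eq:avg} associated with these six pairs and with $v(\tau)$. Consider the $6\times6$ linear system
\[
\sum_{i=1}^6\pi_iY_i(\tau,\mu)=(w(\tau),d(\tau)),\qquad\pi_1+\pi_2+\pi_3=\pi_4+\pi_5+\pi_6=\tfrac12 .
\]
At $(\tau,\mu)=(t,0)$ it has a positive solution, by Lemma \ref{lem:slopes}. It is invertible there, because $b'\ne b''$ and the triangles are nondegenerate. So it has a positive solution, continuous in $(\tau,\mu)$, for $\tau$ near $t$ and $\mu\ge0$ small. We share each weight equally between the two members of its pair.

By compactness of bounded time intervals, we obtain a subdivision $(t_k)$ and numbers $\mu_k>0$ such that one family of twelve vectors works on $[t_k,t_{k+1}]\times[0,\mu_k]$. We choose $\mu(t)\le\min(\mu_k,1/k)$ on $[t_k,t_{k+1}]$. The last assertion holds because $\|\xi^\pm\|^2<1/j$.
\end{proof}

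\begin{lemma}\label{lem:switch}
Let $\sigma$ be a positive continuous function on $[t_1,+\infty[$. There are smooth functions $c_{k,i}$ with values in $[0,1]$, supported in $]t_k,t_{k+1}[$, such that for
\[
H(t)=H_\infty+\mu(t)\Pi+\sum_{k,i}c_{k,i}(t)\,\xi_{k,i}\otimes\xi_{k,i}
\]
the system
\begin{equation}\label{eq:control}
\ddot x+\gamma\dot x+\psi(H)\dot x+g+\varepsilon x=0,\qquad\dot g=H\dot x,\qquad\dot\ell=\ip{g}{\dot x}
\end{equation}
has a solution on $[t_1,+\infty[$ with
\[
\|x-\bar x\|+\|\dot x-v\|+\|g-\nabla f_0(\bar x)\|+|\ell-f_0(\bar x)|\le\sigma .
\]
\end{lemma}

\begin{proof}
The first two equations form a linear system $\dot Z=\mathcal M(t,H(t))Z$ for $Z=(x,\dot x,g)$. We have $\|\mathcal M\|\le K$, with $K$ independent of $t$ and of the $c_{k,i}$. By Lemma \ref{lem:relax}, the function $\bar Z=(\bar x,v,\nabla f_0(\bar x))$ satisfies
\[
\dot{\bar Z}=\sum_i\pi_{k,i}\,\mathcal M(t,M_{k,i})\bar Z\quad\text{on }[t_k,t_{k+1}].
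\]
Cut $[t_k,t_{k+1}]$ into $N_k$ equal pieces. Cut each piece into twelve intervals, with lengths proportional to the weights at its left endpoint. Let $c_{k,i}$ be smooth, supported inside the $i$-th intervals, and equal to $1$ on them outside a set of total measure at most $1/N_k$. Put $R=\mathcal M(t,H)\bar Z-\dot{\bar Z}$. By uniform continuity, the integrals of $R$ over subintervals of $[t_k,t_{k+1}]$ tend uniformly to $0$ as $N_k\to\infty$.

Hence we can choose the $N_k$ so that the improper integral $Y(t)=-\int_t^\infty R$ exists and is dominated by any prescribed positive continuous function. Let $\mathcal U(t,\tau)$ be the propagator of the linear system, so that $\|\mathcal U(t,\tau)\|\le e^{K|t-\tau|}$. Then
\[
Z(t)=\bar Z(t)+Y(t)-\int_t^\infty\mathcal U(t,\tau)\,\mathcal M(\tau,H(\tau))\,Y(\tau)\,d\tau
\]
is a solution, and $\|Z(t)-\bar Z(t)\|\le\|Y(t)\|+K\int_t^\infty e^{K\tau}\|Y(\tau)\|\,d\tau$. Finally set
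\[
\ell(t)=f_0(\bar x(t))-\int_t^\infty\big(\ip g{\dot x}-\ip{\nabla f_0(\bar x)}{v}\big)\,d\tau .
\]
Since $\bar Z$ is bounded, a sufficiently small majorant for $Y$ makes all these integrals converge and gives the required bound.
\end{proof}

\subsection{The main theorem and its proof}

\begin{theorem}\label{thm:neg}
Let $\psi:\R^+\to\R^+$ be continuous and not linear, with $\psi(0)=0$. Let $\gamma,\varepsilon$ be given by \eqref{eq:coef}, and let $\eta>0$. Take $n=3$ if $\psi$ is linear near $0$, and $n=2$ otherwise.

There exist a convex coercive function $f\in\mathcal C^2(\R^n)$, with bounded Hessian and $\min f=f(0)=0$, and a solution $x$ of \sys\ on $]0,+\infty[$ such that
\[
\lim_{t\to+\infty}x(t)=e_1\ne0=x^*,\qquad\lim_{t\to+\infty}t^{1+\eta}f(x(t))=+\infty .
\]
\end{theorem}

\begin{proof}
Take $a$ as in \eqref{eq:a}, with $4a<\eta$.

\medskip\noindent\emph{Step 1: tubes and cutoffs.}
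Choose compact intervals $J_l\subset\,]t_1,+\infty[$, $l\ge1$, with $\min J_l\to+\infty$, whose interiors cover $[t_2,+\infty[$. We take them so short that the following holds. Each $J_l$ meets at most two intervals $[t_k,t_{k+1}]$. The corresponding vectors $\xi_{k,i}$, together with a suitable orthonormal basis of $E$, form a list $\Xi_l$ of at most $26$ vectors with
\[
\ip{\xi}{v(t)}\ne0\qquad\text{for all }\xi\in\Xi_l,\ t\in J_l .
\]
Let $\vartheta_l\ge0$ be smooth and supported in the interior of $J_l$, with $\sum_l\vartheta_l\le1$, and $\sum_l\vartheta_l=1$ on $[t_2,+\infty[$.

For $1<X_1<\bar x_1(t_1)$, let $\mathbf t(X)$ be the time at which $\bar x_1=X_1$. It is smooth in $X$ because $\dot{\bar x}_1<0$. Put $\mathbf d(X)=\|X-\bar x(\mathbf t(X))\|$. Given radii $0<\kappa_l\le3^{-l}$, to be fixed in Step 3, define
\[
\mathcal T_l=\{X:\mathbf t(X)\in J_l,\ \mathbf d(X)\le\kappa_l\},\qquad
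\Theta_l(X)=\vartheta_l(\mathbf t(X))\,\chi\Big(\frac{\log\mathbf d(X)}{\log\kappa_l}\Big).
\]
The second factor equals $1$ for $\mathbf d\le\kappa_l^2$. So $\Theta_l$ extends by zero to a smooth function supported in $\mathcal T_l$. We have $\sum_l\Theta_l\le1$, with equality in a neighborhood of $\bar x([t_3,+\infty[)$. The tubes $\mathcal T_l$ shrink to $e_1$ as $l\to\infty$.

Below, $C_l$ denotes constants which depend neither on the radii nor on the functions provided by Lemma \ref{lem:switch}. On $\mathcal T_l\cap\{\mathbf d>0\}$ we have $\|\nabla\mathbf d\|+\mathbf d\,\|\nabla^2\mathbf d\|\le C_l$. Writing $\mathbf n_l=\mathbf d+\kappa_l^2$, we deduce
\begin{equation}\label{eq:cut}
\mathbf n_l\|\nabla\Theta_l\|+\mathbf n_l^2\|\nabla^2\Theta_l\|\le C_l/|\log\kappa_l|\quad\text{on }\mathcal T_l .
\end{equation}

Once the radii are given, we apply Lemma \ref{lem:switch} with a tolerance $\sigma(t)\le t^{-2}$ so small that:
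\begin{itemize}
\item[(T1)] on $J_l$, we have $\sigma\le\kappa_l^4$, and $\ip{\xi}{\dot x}\ne0$ for all $\xi\in\Xi_l$;
\item[(T2)] for $t\ge t_3$, we have $\sum_l\Theta_l=1$ on the ball of center $\bar x(t)$ and radius $2\sigma(t)$, and this ball meets the support of $\Theta_l$ only if $t\in J_l$.
\end{itemize}
This is possible because the intervals $J_l$ are locally finite, and so are the tubes away from $e_1$.

\medskip\noindent\emph{Step 2: local convex models.}
On $J_l$ we can write $H(t)=H_\infty+\sum_{\xi\in\Xi_l}c_\xi(t)\,\xi\otimes\xi$, where $c_\xi=\mu$ for the two basis vectors. By (T1), $t\mapsto\ip{\xi}{x(t)}$ is a diffeomorphism of $J_l$ onto an interval. Choose $K_\xi\in\mathcal C^2(\R)$ with
\[
K_\xi''\big(\ip{\xi}{x(t)}\big)=c_\xi(t)\quad\text{for }t\in J_l,
\]
and with $K_\xi''$ constant on each side of that interval. Set
\[
f_l(X)=\tfrac12\ip{H_\infty X}{X}+\sum_{\xi\in\Xi_l}K_\xi(\ip\xi X)+\text{an affine function}.
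\]
Then $\nabla^2f_l(x(t))=H(t)$ on $J_l$. We choose the affine part so that $f_l(x(t))=\ell(t)$ and $\nabla f_l(x(t))=g(t)$ at one time of $J_l$. By the last two equations of \eqref{eq:control},
\begin{equation}\label{eq:jets}
(f_l,\nabla f_l,\nabla^2f_l)(x(t))=(\ell,g,H)(t)\qquad\text{for all }t\in J_l .
\end{equation}
On the whole space,
\begin{equation}\label{eq:local}
\nabla^2f_l\succeq H_\infty+\big(\min_{J_l}\mu\big)\Pi,\qquad
\|\nabla^2f_l-H_\infty\|\le\max_{J_l}\mu+24\max_{\xi_{k,i}\in\Xi_l}\|\xi_{k,i}\|^2 .
\end{equation}
The last bound is at most $25$, and tends to $0$ as $l\to\infty$.

\medskip\noindent\emph{Step 3: gluing.}
Put $R_l=f_l-f_0$ and
\[
f=f_0+\sum_{l\ge1}\Theta_lR_l .
\]
Let $X\in\mathcal T_l$ and $t=\mathbf t(X)$. By (T1) and \eqref{eq:jets}, $R_l$ and $\nabla R_l$ are bounded by $C_l\kappa_l^4$ at $x(t)$, and $\|X-x(t)\|\le\mathbf n_l(X)$. Since $\nabla^2R_l$ is uniformly bounded, Taylor's formula gives $|R_l|\le C_l\mathbf n_l^2$ and $\|\nabla R_l\|\le C_l\mathbf n_l$ on $\mathcal T_l$. With \eqref{eq:cut}, this shows that
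\[
\nabla^2(\Theta_lR_l)=\Theta_l\nabla^2R_l+\mathcal E_l,\qquad\|\mathcal E_l\|_\infty+\|\Theta_lR_l\|_{\mathcal C^1}\le C_l/|\log\kappa_l|,
\]
where $\mathcal E_l$ is supported in $\mathcal T_l$.

Choose $\lambda_l\in\,]0,1]$ such that $\nabla^2f_0\succeq\lambda_lI$ on the compact set $\{\mathbf t\in J_l,\ \mathbf d\le1\}$, and such that $H_\infty+(\min_{J_{l'}}\mu)\Pi\succeq\lambda_lI$ whenever $J_{l'}$ meets $J_l$. We now fix $\kappa_l$ so that
\[
C_l/|\log\kappa_l|\le2^{-l-1}\lambda_l .
\]
Neither $C_l$ nor $\lambda_l$ depends on the radii or on Lemma \ref{lem:switch}, so this choice is not circular.

The series defining $f$ converges in $\mathcal C^1$ and is locally finite outside $e_1$. There,
\begin{equation}\label{eq:glue}
\nabla^2f=\Big(1-\sum_l\Theta_l\Big)\nabla^2f_0+\sum_l\Theta_l\nabla^2f_l+\sum_l\mathcal E_l .
\end{equation}
Suppose that $X$ belongs to some tube, and let $\lambda=\max\{\lambda_l:X\in\mathcal T_l\}$. The convex combination in \eqref{eq:glue} is at least $\lambda I$, and the last sum has norm at most $\lambda/2$. So $\nabla^2f(X)$ is positive definite. Outside the tubes, $\nabla^2f=\nabla^2f_0$.

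By \eqref{eq:local} and \eqref{eq:glue}, $\nabla^2f$ is bounded and tends to $H_\infty$ at $e_1$. Hence $f$ is convex and of class $\mathcal C^2$ on $\R^n$. It coincides with $f_0$ near the origin and outside a bounded set. So it is coercive, and $\min f=f(0)=0$.

\medskip\noindent\emph{Step 4: the trajectory.}
Let $t\ge t_3$. By (T2), near $x(t)$ we have $f=\sum\Theta_lf_l$ and $\sum\Theta_l=1$, where the sums run over the indices with $t\in J_l$. These functions $f_l$ have the same second order expansion \eqref{eq:jets} at $x(t)$. Therefore
\[
f(x(t))=\ell(t),\qquad\nabla f(x(t))=g(t),\qquad\nabla^2f(x(t))=H(t).
\]
So the first equation of \eqref{eq:control} is \sys. Moreover $x(t)\to e_1$, and
\[
f(x(t))=f_0(\bar x(t))+\cO(t^{-2})\sim\tfrac m{2(m+2)}\,t^{-1-4a}.
\]
The vector field of \sys\ is continuous and has linear growth. By Peano's theorem, the solution on $[t_3,+\infty[$ extends backward to $]0,+\infty[$.
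\end{proof}

\begin{remark}\label{rem:unique}
On $\{X_1>1\}$, the Hessian of $f$ is locally Lipschitz and positive definite. If $\psi$ is locally Lipschitz on $]0,+\infty[$, then $M\mapsto\psi(M)$ is locally Lipschitz on positive definite matrices. In that case $x$ is determined on $[t_3,+\infty[$ by its Cauchy data at any time of this interval. So the example does not rely on a failure of uniqueness.
\end{remark}

\begin{remark}
For large $t$ we also have $\|\nabla f(x(t))\|\ge\Phi_s(s,y)-t^{-2}\ge t^{-1-3a}$. Thus the estimate $\int^{\infty}t^{\frac{3r}2-1}\|\nabla f(x(t))\|^2dt<+\infty$ of \cite{ABCR2} fails as well, if $r>\frac43$ and $a$ is small.
\end{remark}

\section{Particular cases}\label{sec:cases}

\subsection{System \sys}

\begin{proof}[Proof of Theorem \ref{thm:model}]
By Theorem \ref{thm:pos}(a), (i) implies (ii) and (iii). Since $r>1$, (iii) implies (iv). Suppose that (i) fails, and let $\eta>0$. Apply Theorem \ref{thm:neg} with $q=r/2>\frac12$ and $\varepsilon_0=1$. Identify $\R^n$ with a subspace of $\cH$, and compose $f$ with the orthogonal projection onto it. The same curve is then a trajectory in $\cH$. It violates (ii), and it violates the bound of (iv) for this $\eta$.
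\end{proof}

In view of \eqref{eq:slow}, when $\psi$ is not linear and $1<r<2$, the worst-case exponent of the values over bounded trajectories is exactly $1$. For $r<1$ there is no such obstruction: by Theorem \ref{thm:pos}(b) with $\theta=0$, bounded trajectories satisfy \eqref{eq:good} for every $\psi$.

\subsection{Fractional powers of the Hessian}

\begin{corollary}\label{cor:power}
Let $\psi(\lambda)=\beta\lambda^\theta$ with $\beta,\theta>0$, and let $1<r<2$.
\begin{itemize}
\item[(a)] If $\theta\ne1$, the counterexample of Theorem \ref{thm:neg} exists in $\R^2$.
\item[(b)] Suppose that $r(1-\theta)<1$, which is automatic if $\theta\ge\frac12$. Then bounded trajectories satisfy \eqref{eq:good} if $\cH=\R$, or if $f$ is quadratic, or if $\dim\cH<\infty$ and $f$ is of class $\mathcal C^\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is the case $n=2$ of Theorem \ref{thm:neg}. For (b), apply Theorem \ref{thm:pos}(c), or Theorem \ref{thm:pos}(b) with $k$ large, with the exponent $\min(\theta,1)$.
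\end{proof}

So, for $\theta\ge\frac12$, two is the smallest dimension in which such a counterexample exists. For the square root and $f\in\mathcal C^k$, the condition of Theorem \ref{thm:pos}(b) reads $r<\frac{2k}{k+2}$. This bound increases from $1$ to $2$ with the regularity. For $\theta<\frac12$, the threshold $r=1/(1-\theta)$ cannot be raised, even for polynomials in one variable.

\begin{proposition}
Let $\psi(\lambda)=\beta\lambda^\theta$ with $\beta,\theta>0$, and suppose that $r<2$ and $r(1-\theta)>1$. If $M$ is a large even integer and $f(x)=x^M/M$ on $\R$, then some trajectory satisfies $t^rf(x(t))\to+\infty$.
\end{proposition}

\begin{proof}
Put $\alpha=(M-2)(1-\theta)$ and $K=2/(\beta(M-1)^\theta)$. Take $M$ so large that $\alpha r>M$. Consider a trajectory starting at rest from $(K\alpha t_0)^{-1/\alpha}$ at time $t_0$. By \eqref{eq:energy}, $\sup|x|$ is arbitrarily small if $t_0$ is large.

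Let $Y=\dot x+Kx^{1+\alpha}$, so that $Y(t_0)>0$. As long as $Y\ge0$, integration shows that $x$ stays positive and that $x^{-\alpha}\le K\alpha t$. Hence $\varepsilon\le(K\alpha)^rx^{\alpha r}$. At a first zero of $Y$, the equation would give
\[
\dot Y\ge2x^{M-1}-x^{M-1}-(K\alpha)^rx^{1+\alpha r}-K^2(1+\alpha)x^{1+2\alpha}>0,
\]
because $2\alpha>\alpha r>M$ and $x$ is small. This is impossible. So $x(t)\ge(K\alpha t)^{-1/\alpha}$ for all $t\ge t_0$, and $M/\alpha<r$ gives the claim.
\end{proof}

\subsection{Nesterov's equation}

The obstruction is not caused by the Tikhonov term.

\begin{corollary}
Let $\dim\cH\ge3$, $\alpha\ge3$, and let $\psi$ be as in $(\mathcal A)$. The trajectories of
\[
\ddot x+\frac\alpha t\dot x+\psi(\nabla^2f(x))\dot x+\nabla f(x)=0
\]
satisfy $f(x(t))-\min f=\cO(t^{-2})$ for every $f$ as in $(\mathcal A)$ if and only if $\psi$ is linear. Otherwise, no rate $\cO(t^{-1-\eta})$ with $\eta>0$ holds for all such $f$.
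\end{corollary}

\begin{proof}
For $\psi(\lambda)=\beta\lambda$ and $\alpha\ge3$, the rate $\cO(t^{-2})$ is proved in \cite{SBC,ACPR} when $\beta=0$, and in \cite{APR} when $\beta>0$. For nonlinear $\psi$, apply Theorem \ref{thm:neg} with $q=1$, $\delta=\alpha$ and $\varepsilon_0=0$.
\end{proof}

\subsection{Analytic objective functions}

The constants in Theorem \ref{thm:pos}(b) depend on higher derivatives of $f$. Complexity bounds usually involve only the initial data, the distance to the solutions and the Lipschitz constant of the gradient. No accelerated bound of that kind holds, however smooth $f$ is.

\begin{corollary}
In the setting of Theorem \ref{thm:neg}, let $\psi$ be locally Lipschitz on $]0,+\infty[$. There are $L,R,t_0>0$ and Cauchy data at $t_0$ with the following property. For every $T>t_0$ there is a real analytic convex coercive function $\tilde f$ on $\R^n$, with $L$-Lipschitz gradient and minimizers of norm at most $R$, whose trajectory $\tilde x$ from these data satisfies
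\[
\tilde f(\tilde x(t))-\min\tilde f\ge t^{-1-\eta}\qquad\text{for all }t\in[t_0,T].
\]
\end{corollary}

\begin{proof}
Take $f$ and $x$ from Theorem \ref{thm:neg}. Choose $t_0\ge t_3$ such that $f(x(t))\ge2t^{-1-\eta}$ for $t\ge t_0$, and use the data $(x(t_0),\dot x(t_0))$. Let $\tilde f$ be the convolution of $f$ with a centered Gaussian kernel. It is analytic, and its Hessian is positive definite and bounded by $L=\sup\|\nabla^2f\|$. As the variance tends to $0$, $\tilde f\to f$ uniformly, and the first two derivatives converge locally uniformly. Since $f$ is coercive, the minimizers stay in a fixed ball. By Remark \ref{rem:unique} and continuous dependence on the vector field, $\tilde x\to x$ uniformly on $[t_0,T]$. A small variance gives the result.
\end{proof}

\section{Conclusion, perspective}

The identity $\nabla^2f(x)\dot x=\frac d{dt}\nabla f(x)$ is usually valued because it leads to first-order algorithms. Theorem \ref{thm:model} shows that it is also needed for convergence. Among the continuous functions of the Hessian vanishing at zero, only the linear ones guarantee an accelerated rate, or selection of the minimum norm solution, when $1<r<2$. The threshold $\theta=\frac12$ of the linear theory remains valid for bounded trajectories in dimension one and for very smooth objectives.

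Several questions remain. We do not know whether the condition $r(1-\theta+2\theta/k)<1$ is sharp for $2<k<\infty$, nor whether selection holds for every $\psi$ at $r=1$. For nonlinear $\psi$, Theorem \ref{thm:pos} assumes that the trajectory is bounded. This follows from \eqref{eq:energy} when $f$ is coercive, and the general case is open. Finally, our construction gives one slow trajectory. It would be interesting to know whether the same asymptotic behavior can occur for an open set of initial data.

\end{document}
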